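\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Sp}{\mathcal S_{>}}
\newcommand{\W}{\mathcal W}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Esc}{E_{\mathrm{sc}}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\arxiv}[1]{\href{https://arxiv.org/abs/#1}{arXiv:#1}}

\title{A short proof of the exact strong converse exponent\\
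for private communication over quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Hirche, and Tomamichel expressed the strong converse exponent of a
finite-dimensional quantum wiretap channel, for the squared fidelity with an
ideal secret key, through a regularized R\'enyi private information. We give
a short proof of their formula for all such channels, at all rates, and for
both transmission and generation of keys. The R\'enyi objective is the
square of a seminorm of Bob's measurement operator. A fixed point supplies a
random code, a sequential decoder preserves the seminorm up to a constant,
and hashing converts the seminorm into fidelity. We also reprove that the
regularized quantity tends to private capacity as the order $\alpha$
decreases to one. The difference is at most $\alpha-1$ times a constant that
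depends only on the output dimensions.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A quantum wiretap channel $\W:A\to BE$ is a completely positive,
trace-preserving map whose two outputs go to a receiver, Bob, and an
eavesdropper, Eve. The sender, Alice, uses it to convey a message that Bob
should learn and Eve should not. Throughout, all systems are finite
dimensional, the channel is memoryless and unassisted, and logarithms are
natural.

An $(n,M)$ \emph{secret-key transmission code} $\mathcal C$ consists of input
states $\rho_1,\dots,\rho_M$ on $A^n$ and a POVM $\{\Lambda_m\}_{m=1}^M$ on
$B^n$. A uniform message, Bob's estimate of it, and Eve's output end up in a
state $\rho_{M\widehat ME^n}$. The code is judged by how close this state is
to a perfect key:
\begin{equation}
 F(\mathcal C):=\max_{\sigma_{E^n}}
 F\Bigl(\rho_{M\widehat ME^n},\,
 \frac1M\sum_m\proj{mm}\otimes\sigma_{E^n}\Bigr).
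 \label{eq:key-fidelity}
\end{equation}
Here $\sigma_{E^n}$ is a state, and $F(X,Y)=\|\sqrt X\sqrt Y\|_1^2$ for
positive operators $X,Y$. Let $F^\star(n,R)$ be the supremum of
$F(\mathcal C)$ over $(n,M)$ codes with $\log M\ge nR$. The \emph{private
capacity} $P(\W)$ is the supremum of the rates at which $F^\star(n,R)\to1$.
By the coding theorem of Devetak and of Cai, Winter, and Yeung
\cite{Devetak,CWY},
\begin{equation}
 P(\W)=\sup_{n\ge1}\frac1n\sup_\omega
 \bigl\{I(X:B^n)_\omega-I(X:E^n)_\omega\bigr\},
 \label{eq:capacity}
\end{equation}
where $\omega$ is the output of $\W^{\otimes n}$ on a finite input ensemble
labelled by $X$. Performance at higher rates is described by the \emph{strong
converse exponent}
\begin{equation}
 \Esc(R):=\liminf_{n\to\infty}-\frac1n\log F^\star(n,R).
 \label{eq:exponent}
\end{equation}

Converse bounds for this fidelity criterion were developed by Wilde,
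Tomamichel, and Berta \cite{WTB}. Wilde \cite{Wilde} showed that
$\Esc(R)>0$ above capacity for degradable channels. Beigi and Tomamichel
\cite{BT} showed it for every channel whose environment is held by Eve,
using a blowing-up lemma and a polynomial approximation related to that of
Kondra et al.\ \cite{Kondra}. Cheng, Hirche, and Tomamichel \cite{CHT} found
the value of $\Esc(R)$ for every wiretap channel. Their formula involves a
regularized R\'enyi private information $P_\alpha(\W)$, and they proved that
$P_\alpha(\W)\to P(\W)$ as $\alpha\searrow1$ by extending the integral
representations of Cheng and Tomamichel \cite{CT}.

The hard direction of the formula is achievability, and the only proof of it
known to us is the one in \cite{CHT}. Following Mosonyi and Ogawa \cite{MO},
it codes for a modified channel and obtains an exponent in terms of a second,
variational, quantity. The two quantities are compared by universal states
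and Schur--Weyl pinchings, and a further coding argument removes the
pinchings. The comparison needs additivity of the R\'enyi quantity, which
rests on Hiai's trace inequalities, minimax exchanges, and an analysis of the
optimizers.

We build codes for the given channel directly from the definition of
$P_\alpha(\W)$, and none of these steps is needed. The objective in that
definition is the square of a seminorm of Bob's measurement operator. The
triangle inequality therefore splits a tensor power into polynomially many
products of projections, and Jensen's inequality controls a random decoder
built from any one of them. Beyond basic properties of norms and fidelity,
the proof of the formula quotes only Kakutani's fixed-point theorem and the
Araki--Lieb--Thirring inequality. For continuity at order one we follow the
strategy of \cite{BT}, with a Cauchy integral in place of the polynomial
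approximation and two entropy estimates in place of the code conversion.

Section~\ref{sec:results} states the results and the sources of the method.
Section~\ref{sec:properties} introduces the seminorm and the fixed point.
Sections~\ref{sec:converse} and~\ref{sec:achievability} prove the converse
and achievability, and Section~\ref{sec:continuity} proves continuity.

\section{Main results and discussion}\label{sec:results}
We write $\Sc(B)$ for the states on $B$, $\Sp(B)$ for the positive definite
ones, and $d_B=\dim B$. The Schatten (quasi-)norms are
$\|X\|_p=(\Tr|X|^p)^{1/p}$. An order $\alpha>1$ determines
\begin{equation}
 u=\frac{\alpha-1}{\alpha}\in(0,1),\qquad
 \beta=\frac1{1+u}\in\Bigl(\frac12,1\Bigr).
\end{equation}

\subsection{R\'enyi private information}
Let $\omega_{XBE}=\sum_xp_x\proj x\otimes\omega_x$ be a finite ensemble of
states on $BE$. In the following definition from \cite{CHT}, letters of
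probability zero are dropped, and $B$ and $E$ are replaced by the supports of
the marginals $\omega_B$ and $\omega_E$.

\begin{definition}[R\'enyi private information]\label{def:renyi}
Put $P_\alpha^{(1)}(\omega_{XBE})=u^{-1}\log Q_u(\omega_{XBE})$, where
\begin{equation}
 Q_u(\omega_{XBE}):=\sup_{\sigma}\inf_{\tau}\sup_{(\eta_x)}\inf_{(\nu_x)}
 \sum_xp_x\Tr\Bigl[\omega_x\bigl(\tau^{-u/2}\eta_x^u\tau^{-u/2}
 \otimes\sigma^{u/2}\nu_x^{-u}\sigma^{u/2}\bigr)\Bigr]
 \label{eq:Q}
\end{equation}
with $\sigma\in\Sc(E)$, $\tau\in\Sp(B)$, $\eta_x\in\Sc(B)$, and
$\nu_x\in\Sp(E)$. Let $P_\alpha^{(1)}(\W)$ be the supremum of
$P_\alpha^{(1)}(\omega_{XBE})$ over finite ensembles of output states of
$\W$, and put
$P_\alpha(\W)=\sup_{k\ge1}\frac1kP_\alpha^{(1)}(\W^{\otimes k})$.
\end{definition}

\subsection{Strong converse exponent}
Our main purpose is to prove the following result,
\cite[Theorem~2.6]{CHT}.

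\begin{theorem}[Exact strong converse exponent]\label{thm:exponent}
Let $\W:A\to BE$ be a finite-dimensional channel and $R\ge0$. Then the
sequence in \eqref{eq:exponent} converges, and
\begin{equation}
 \Esc(R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\bigl[R-P_\alpha(\W)\bigr].
 \label{eq:main}
\end{equation}
\end{theorem}

The next theorem shows that this exponent is positive exactly when
$R>P(\W)$. It contains \cite[Theorem~2.5]{CHT}, whose proof there gives a
bound of order $(\alpha-1)\log\frac1{\alpha-1}$ near $\alpha=1$.

\begin{theorem}[Continuity at order one]\label{thm:continuity}
For every finite-dimensional channel $\W:A\to BE$ and every $\alpha>1$,
\begin{equation}
 0\le P_\alpha(\W)-P(\W)\le(2d_B^2d_E^2+14)^2\,(\alpha-1).
\end{equation}
\end{theorem}

Both proofs use a single figure of merit that trades size against fidelity,
\begin{equation}
 \Phi_u(\W):=\sup\bigl\{M^uF(\mathcal C):\ \mathcal C
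 \text{ is a $(1,M)$ code for }\W,\ M\ge1\bigr\}.
\end{equation}

\begin{proposition}[Operational form of $P_\alpha$]\label{prop:identity}
For every finite-dimensional channel $\W:A\to BE$ and every $\alpha>1$,
\begin{equation}
 uP_\alpha(\W)=\sup_{n\ge1}\frac1n\log\Phi_u(\W^{\otimes n}).
 \label{eq:identity}
\end{equation}
\end{proposition}

Theorem~\ref{thm:exponent} follows from this by convex duality. The
inequality $\ge$ is the one-shot converse of \cite{CHT}. We prove the
inequality $\le$ in four steps.
\begin{enumerate}
\item A fixed point turns the infimum over $\tau$ into a random state $\eta$
whose mean is essentially $\tau$ (Lemma~\ref{lem:fixed-point}). The equation
is familiar from R\'enyi centers \cite{MOradii} and appears as an optimality
condition in \cite[Lemma~3.4]{CHT}. We need only a solution, and never show
that it is optimal.
\item A random contraction with small mean square gives a long code for Bob
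(Lemma~\ref{lem:decoding}). The decoder is sequential and its amplitude is
averaged over the codebook, as in the work of Giovannetti, Lloyd, and Maccone
\cite{LGM,GLM}. We pad the tests so that the averaged disturbance is a
scalar.
\item Hashing makes this code private (Lemma~\ref{lem:hashing}). Combining a
public code with hashing is a standard route to secrecy \cite{RR}, and our
second-moment estimate is that of Renner and K\"onig \cite{RK}. The order
$\beta$ is known to govern the strong converse exponent of privacy
amplification by work of Li and Yao \cite{LY}.
\item A tensor power of the fixed point is a combination of polynomially many
random contractions (Section~\ref{sec:tensor}). The count of eigenvalues is
the one behind Hayashi's pinching method \cite{Hayashi}.
\end{enumerate}
The idea of treating the objective as a seminorm weighed against a state was
suggested by Pisier's factorization theorem \cite{Pisier}, which is not
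itself used.

\subsection{Secret-key generation}
In key generation, Alice produces her key together with the channel input,
and the target is still the one in \eqref{eq:key-fidelity}. Measuring her key
register cannot lower the fidelity. A generation code is thus a transmission
code in which the message has an arbitrary distribution $(p_m)$. Our converse
covers such codes directly, which gives the following result of \cite{CHT}.

\begin{corollary}\label{cor:generation}
Theorem~\ref{thm:exponent} also holds for unassisted secret-key generation.
\end{corollary}

\section{R\'enyi private information and its properties}
\label{sec:properties}
For a state $\omega$ on $BE$ and an operator $Y\ge0$ on $B$, write
$\omega[Y]=\Tr_B[(Y\otimes I_E)\omega]$. This is a positive operator on $E$,
and it is increasing in $Y$. Root fidelity adds over direct sums, so a code
with outputs $\omega_m=\W^{\otimes n}(\rho_m)$ has
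\begin{equation}
 \sqrt{F(\mathcal C)}=\max_{\sigma}\sum_m\sqrt{\frac{p_m}M}\,
 \sqrt{F(\omega_m[\Lambda_m],\sigma)}.
 \label{eq:blocks}
\end{equation}
Codes are transmission codes, with $p_m=1/M$, unless stated otherwise. We use
freely that $F$ is increasing and homogeneous in each argument, and that
$F(X,Y)=F(\Pi X\Pi,Y)$ if the projection $\Pi$ satisfies $\Pi Y=Y$; see
\cite{Watrous} for these and the other standard facts about fidelity.

\subsection{Seminorm representation}
For $\sigma\in\Sc(E)$ and an operator $K$ on $B$, define
\begin{equation}
 N_{\omega,\sigma}(K):=
 \bigl\|\sigma^{u/2}\omega[K^\dagger K]^{1/2}\bigr\|_{2\beta}
 =\bigl\|\sigma^{u/2}\omega[K^\dagger K]\sigma^{u/2}\bigr\|_\beta^{1/2}.
\end{equation}
This depends on $K$ only through $K^\dagger K$, and it is multiplicative
under tensor products of the triples $(\omega,\sigma,K)$.

\begin{lemma}\label{lem:seminorm}
The function $N_{\omega,\sigma}$ is a seminorm, and
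$\sqrt{F(\omega[K^\dagger K],\sigma)}\le N_{\omega,\sigma}(K)$. Moreover,
\begin{equation}
 Q_u(\omega_{XBE})=\sup_{\sigma\in\Sc(E)}\inf_{\tau\in\Sp(B)}
 \sum_xp_x\max_{\eta\in\Sc(B)}
 N_{\omega_x,\sigma}(\eta^{u/2}\tau^{-u/2})^2.
 \label{eq:Q-seminorm}
\end{equation}
\end{lemma}
\begin{proof}
Let $\ket\psi_{BES}$ purify $\omega$. Arrange the coefficients of
$K\ket\psi$ as a matrix $Z_K$ with rows indexed by $E$ and columns by $BS$.
Then $Z_K$ is linear in $K$ and $Z_KZ_K^\dagger=\omega[K^\dagger K]$. Hence
$N_{\omega,\sigma}(K)=\|\sigma^{u/2}Z_K\|_{2\beta}$, which is a seminorm
because $2\beta>1$. H\"older's inequality gives the fidelity bound:
\[
 \bigl\|\sigma^{1/2}\omega[K^\dagger K]^{1/2}\bigr\|_1
 \le\|\sigma^{(1-u)/2}\|_{2/(1-u)}\,N_{\omega,\sigma}(K)
 =N_{\omega,\sigma}(K).
\]

For $Y\ge0$ we have $\inf_{\nu\in\Sp(E)}\Tr Y\nu^{-u}=\|Y\|_\beta$. Indeed,
$\|Y^{1/2}\|_{2\beta}\le\|Y^{1/2}\nu^{-u/2}\|_2\|\nu^{u/2}\|_{2/u}$ gives one
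direction. For the other, $\nu\propto(Y+\delta I)^\beta$ gives
$\Tr Y\nu^{-u}\le\|Y+\delta I\|_\beta$, and we let $\delta\searrow0$. The
$x$th trace in \eqref{eq:Q} is $\Tr Y\nu_x^{-u}$ with
$Y=\sigma^{u/2}\omega_x[K^\dagger K]\sigma^{u/2}$ and
$K=\eta_x^{u/2}\tau^{-u/2}$. The two inner optimizations separate over $x$,
so \eqref{eq:Q-seminorm} follows.
\end{proof}

\subsection{A fixed point}
Kakutani's theorem \cite{Kakutani} concerns a map $G$ from a nonempty compact
convex set in Euclidean space to its nonempty convex subsets. If $G$ has
closed graph, then $\tau\in G(\tau)$ for some $\tau$.

\begin{lemma}[Fixed point]\label{lem:fixed-point}
Let $0<q<Q_u(\omega_{XBE})$ and $0<\varepsilon<1$. There are
$\sigma\in\Sc(E)$, $\tau\in\Sp(B)$, and a random pair $(x,\eta)$ of a letter
and a state on $B$, taking finitely many values, such that
\begin{equation}
 N_{\omega_x,\sigma}(\eta^{u/2}\tau^{-u/2})^2\ge q\quad\text{always},
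 \qquad(1-\varepsilon)\,\Ex\eta\le\tau.
 \label{eq:fixed-point}
\end{equation}
\end{lemma}
\begin{proof}
Choose $\sigma$ for which the infimum in \eqref{eq:Q-seminorm} is at least
$q$. For a state $\tau\ge\varepsilon I/d_B$, the set
\[
 G_0(\tau)=\bigl\{\eta\in\Sc(B):
 \max_xN_{\omega_x,\sigma}(\eta^{u/2}\tau^{-u/2})^2\ge q\bigr\}
\]
is then nonempty, and $G_0$ has closed graph by continuity. Every point of
the convex hull $\operatorname{conv}G_0(\tau)$ is a mixture of $d_B^2$ points
of $G_0(\tau)$, by Carath\'eodory's theorem. Passing to convergent
subsequences of these points and their weights shows that
\[
 G(\tau)=(1-\varepsilon)\operatorname{conv}G_0(\tau)+\varepsilon I/d_B
\]
has closed graph too. Its values are nonempty convex sets of states that
dominate $\varepsilon I/d_B$. A fixed point has the form
$\tau=(1-\varepsilon)\Ex\eta+\varepsilon I/d_B$, with $\eta$ finitely
supported in $G_0(\tau)$. Let $x$ attain the maximum for $\eta$.
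\end{proof}

\section{Converse bound}\label{sec:converse}
For uniform messages this is \cite[Proposition~5.1]{CHT}, and we use
essentially the same argument. It relies on the Araki--Lieb--Thirring
inequality \cite{Araki}, $\Tr(Y^{1/2}XY^{1/2})^r\le\Tr X^rY^r$ for $X,Y\ge0$
and $r\ge1$.

\begin{proposition}[One-shot converse]\label{prop:converse}
Every $(1,M)$ code for $\W$, with any message distribution $(p_m)$, satisfies
$M^uF(\mathcal C)\le e^{uP_\alpha^{(1)}(\W)}$ for all $\alpha>1$.
\end{proposition}
\begin{proof}
Consider the ensemble $\omega_{XBE}=\sum_mp_m\proj m\otimes\omega_m$,
omitting the messages with $p_m=0$. Compressing the $\Lambda_m$ and $\sigma$
to the supports of $\omega_B$ and $\omega_E$ leaves the sum in
\eqref{eq:blocks} unchanged, and renormalizing $\sigma$ cannot decrease it.
So we may work on these supports, with $\sum_m\Lambda_m\le I$.

Let $\sigma$ be optimal in \eqref{eq:blocks} and let $\tau\in\Sp(B)$. Write
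$(\tau^{u/2}\Lambda_m\tau^{u/2})^{1/u}=b_m\eta_m$ with $b_m\ge0$ and
$\eta_m\in\Sc(B)$, so that $\Lambda_m=b_m^u\tau^{-u/2}\eta_m^u\tau^{-u/2}$.
The Araki--Lieb--Thirring inequality gives
$b_m\le\Tr\tau\Lambda_m^{1/u}\le\Tr\tau\Lambda_m$. Thus $\sum_mb_m\le1$, and
$\sum_mb_m^u\le M^{1-u}$ by concavity. Lemma~\ref{lem:seminorm} and
Cauchy--Schwarz yield
\[
 F(\mathcal C)\le\Bigl[\sum_m\sqrt{\frac{p_m}{M}}\,b_m^{u/2}
 N_{\omega_m,\sigma}(\eta_m^{u/2}\tau^{-u/2})\Bigr]^2
 \le M^{-u}\sum_mp_mN_{\omega_m,\sigma}(\eta_m^{u/2}\tau^{-u/2})^2.
\]
As $\tau$ was arbitrary, \eqref{eq:Q-seminorm} gives
$M^uF(\mathcal C)\le Q_u(\omega_{XBE})$.
\end{proof}

\section{Achievability of the strong converse exponent}
\label{sec:achievability}
The first two lemmas concern one use of an arbitrary channel $\W$. We then
apply them to $\W^{\otimes n}$.

\subsection{Sequential decoding}
\begin{lemma}\label{lem:decoding}
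Let $(\omega,C)$ be a random pair, taking finitely many values, of an output
state of $\W$ and a contraction on $B$. Suppose that
$\Ex C^\dagger C\le I/t$ with $t>0$. For every $\sigma\in\Sc(E)$ and every
integer $1\le L\le\lceil t\rceil$, there are output states
$\omega_1,\dots,\omega_L$ and operators $K_1,\dots,K_L$ on $B$ with
\begin{equation}
 \sum_lK_l^\dagger K_l\le I,\qquad
 \frac1L\sum_lN_{\omega_l,\sigma}(K_l)\ge
 \frac1{\sqrt8}\,\Ex N_{\omega,\sigma}(C).
\end{equation}
\end{lemma}
\begin{proof}
If $L=1$, take the best value of $(\omega,C)$. Otherwise $t>L-1\ge1$. Draw
independent copies $(\omega_l,C_l)$ and put
\[
 Y_l=I-\frac12C_l^\dagger C_l-\frac12\Bigl(\frac It-\Ex C^\dagger C\Bigr),
 \qquad K_l=\frac1{\sqrt2}\,C_lY_{l-1}\cdots Y_1.
\]
The operator in parentheses lies between $0$ and $I$, so
$0\le Y_l\le I-\frac12C_l^\dagger C_l$. In particular
$\frac12C_l^\dagger C_l\le I-Y_l^2$. With $Z_l=Y_l\cdots Y_1$ and $Z_0=I$,
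this gives $K_l^\dagger K_l\le Z_{l-1}^\dagger Z_{l-1}-Z_l^\dagger Z_l$.
Summing over $l$ proves the first claim for every draw.

The $Y_l$ are independent and have the scalar mean $(1-\frac1{2t})I$.
Therefore
\[
 \Ex[K_l\mid\omega_l,C_l]
 =\frac1{\sqrt2}\Bigl(1-\frac1{2t}\Bigr)^{l-1}C_l,
 \qquad
 \Bigl(1-\frac1{2t}\Bigr)^{l-1}\ge1-\frac{l-1}{2t}\ge\frac12.
\]
Conditioned on $(\omega_l,C_l)$, Jensen's inequality applies to the seminorm
$N_{\omega_l,\sigma}$. It gives
$\Ex N_{\omega_l,\sigma}(K_l)\ge\Ex N_{\omega,\sigma}(C)/\sqrt8$ for each
$l$, so some draw satisfies the second claim.
\end{proof}

\subsection{Hashing}
\begin{lemma}\label{lem:hashing}
Let $L$ be a power of two, let $\omega_1,\dots,\omega_L$ be output states of
$\W$, and let $\sum_lK_l^\dagger K_l\le I$. If $\sigma\in\Sc(E)$ has at most
$v$ distinct nonzero eigenvalues, then
\begin{equation}
 L^{u/2}\cdot\frac1L\sum_lN_{\omega_l,\sigma}(K_l)
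 \le v\,\bigl(1+\log(Ld_E)\bigr)\sqrt{8\Phi_u(\W)}.
 \label{eq:hashing}
\end{equation}
\end{lemma}
\begin{proof}
Put $\gamma=\frac1L\sum_l\proj l\otimes\omega_l[K_l^\dagger K_l]$. Operators
on $E$ will act on it with the identity on the label understood.

\emph{Codes from hash functions.}
Let $M$ divide $L$, and let $h:\{1,\dots,L\}\to\{1,\dots,M\}$ have fibers of
equal size. For a block-diagonal operator $\xi=\sum_l\proj l\otimes\xi_l$,
write $\xi^h=\sum_l\proj{h(l)}\otimes\xi_l$. To send $m$, Alice picks
$l\in h^{-1}(m)$ uniformly and produces the output $\omega_l$. Bob uses a
POVM with $\Lambda_m\ge\sum_{l\in h^{-1}(m)}K_l^\dagger K_l$. If
$\bar\omega_m$ is the output for message $m$, then
$\frac1M\bar\omega_m[\Lambda_m]$ dominates the $m$th block of $\gamma^h$.
With $\pi_M=I/M$, equation \eqref{eq:blocks} therefore gives
\begin{equation}
 \Phi_u(\W)\ge M^uF(\gamma^h,\pi_M\otimes\zeta)
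 \qquad\text{for every }\zeta\in\Sc(E).
 \label{eq:hash-code}
\end{equation}

\emph{Eigenvalue bound.}
Let $\Pi$ be a projection of rank $d\ge1$ on $E$. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the nonzero eigenvalues of
$\Pi\gamma\Pi$, of which there are at most $Ld$, and choose each eigenvector
within a single block. Fix an index $r$, and let $\xi$ be the uniform mixture
of the first $r$ eigenvectors. Then $\xi$ is block diagonal, its marginal
$\xi_E$ is supported in $\Pi$, and
\[
 \Pi\gamma\Pi\ge r\lambda_r\xi,\qquad\Tr\xi^2=1/r.
\]
Let $M$ be the largest power of two not exceeding $\lceil r/d\rceil$. Then
$M$ divides $L$, and $M-1<r/d\le2M$. Choose $h$ uniformly among the maps with
equal fibers. Two distinct labels collide with probability at most $1/M$, and
$\Tr\xi_l\xi_{l'}\ge0$, so
\[
 \Ex\|\xi^h-\pi_M\otimes\xi_E\|_2^2
 =\sum_{l,l'}\Bigl(\Pr[h(l)=h(l')]-\frac1M\Bigr)\Tr\xi_l\xi_{l'}
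 \le\frac{M-1}{Mr}.
\]
The difference acts on a space of dimension $Md$. Hence some $h$ has
$\|\xi^h-\pi_M\otimes\xi_E\|_1^2\le(M-1)d/r<1$. The Fuchs--van de Graaf
inequality $\sqrt{F(\rho,\rho')}\ge1-\frac12\|\rho-\rho'\|_1$ for states then
gives $F(\xi^h,\pi_M\otimes\xi_E)\ge1/4$. Since
$\Pi\gamma^h\Pi\ge r\lambda_r\xi^h$, taking $\zeta=\xi_E$ in
\eqref{eq:hash-code} shows that
\[
 \Phi_u(\W)\ge\frac{M^ur\lambda_r}4\ge\frac{r^{1+u}\lambda_r}{8d^u}.
\]
Equivalently, $\lambda_r^\beta\le(8d^u\Phi_u(\W))^\beta/r$. Sum over $r$, and
use $\sum_{r\le Ld}1/r\le1+\log(Ld_E)$ and $2\beta>1$, to get
\begin{equation}
 \|\Pi\gamma^{1/2}\|_{2\beta}
 =\Bigl(\sum_r\lambda_r^\beta\Bigr)^{1/(2\beta)}
 \le d^{u/2}\bigl(1+\log(Ld_E)\bigr)\sqrt{8\Phi_u(\W)}.
 \label{eq:flat}
\end{equation}

\emph{Summing over the spectrum of $\sigma$.}
Write $\sigma=\sum_{s>0}s\Pi_s$, and note that
$s\operatorname{rank}\Pi_s\le1$. By \eqref{eq:flat} and the triangle
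inequality, $\|\sigma^{u/2}\gamma^{1/2}\|_{2\beta}$ is at most the right side
of \eqref{eq:hashing}. On the other hand,
\[
 \|\sigma^{u/2}\gamma^{1/2}\|_{2\beta}
 =L^{u/2}\Bigl(\frac1L\sum_lN_{\omega_l,\sigma}(K_l)^{2\beta}\Bigr)^{1/(2\beta)},
\]
which is at least the left side because $2\beta>1$.
\end{proof}

Apply the two lemmas with $L$ the largest power of two not exceeding
$\lceil t\rceil$, so that $t\le2L$. For $(\omega,C)$ and $t$ as in
Lemma~\ref{lem:decoding}, and $\sigma$ as in Lemma~\ref{lem:hashing}, we
obtain
\begin{equation}
 t^{u/2}\,\Ex N_{\omega,\sigma}(C)
 \le12\,v\,\bigl(1+\log(\lceil t\rceil d_E)\bigr)\sqrt{\Phi_u(\W)}.
 \label{eq:one-shot}
\end{equation}

\subsection{Tensor powers}\label{sec:tensor}
\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Proposition~\ref{prop:converse}, applied to $\W^{\otimes n}$, gives the
inequality $\ge$ in \eqref{eq:identity}. For the other inequality we show
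that every finite output ensemble of $\W$ satisfies
\begin{equation}
 \log Q_u(\omega_{XBE})\le\sup_{n\ge1}\frac1n\log\Phi_u(\W^{\otimes n}).
 \label{eq:achievability}
\end{equation}
This suffices: apply it with $\W^{\otimes k}$ in place of $\W$, divide by
$k$, and optimize over ensembles and $k$.

Fix $0<q<Q_u(\omega_{XBE})$ and $0<\varepsilon<1$, and take $\sigma$, $\tau$,
and $(x,\eta)$ from Lemma~\ref{lem:fixed-point}. These operators act on the
supports of the marginals; we extend them, and their powers, by zero. Draw
$n$ independent copies $(x_i,\eta_i)$ and put
\[
 \omega^{(n)}=\bigotimes_i\omega_{x_i},\qquad
 \eta^{(n)}=\bigotimes_i\eta_i,\qquad
 N=N_{\omega^{(n)},\sigma^{\otimes n}}.
\]
If $\sigma$, $\tau$, and the possible values of $\eta$ have $j$ distinct
nonzero eigenvalues in total, then the nonzero eigenvalues of
$\sigma^{\otimes n}$, $\tau^{\otimes n}$, and $\eta^{(n)}$ lie in a
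nonrandom set of at most $v=(n+1)^j$ positive numbers. Write the spectral
decompositions over this set as $\eta^{(n)}=\sum_aa\Pi_a$ and
$\tau^{\otimes n}=\sum_bb\Pi'_b$, allowing zero projections. Only the $\Pi_a$
are random. Define
\[
 C_{ab}=\Pi_a\Pi'_b,\qquad t_{ab}=(1-\varepsilon)^na/b.
\]
Each $C_{ab}$ is a contraction. Since $a\Pi_a\le\eta^{(n)}$, the second part
of \eqref{eq:fixed-point} gives
\[
 \Ex C_{ab}^\dagger C_{ab}
 \le\frac1a\,\Pi'_b(\Ex\eta)^{\otimes n}\Pi'_b\le\frac I{t_{ab}}.
\]
So \eqref{eq:one-shot} applies to $\W^{\otimes n}$ and the pair
$(\omega^{(n)},C_{ab})$. Its logarithmic factor is $O(n)$ uniformly in $a,b$,
since $a\le1$ and $b\ge e^{-O(n)}$. Now use the first part of
\eqref{eq:fixed-point}, multiplicativity of $N$, and the triangle inequality:
\begin{align*}
 \bigl[(1-\varepsilon)^uq\bigr]^{n/2}
 &\le(1-\varepsilon)^{nu/2}\,
 \Ex N\bigl((\eta^{(n)})^{u/2}(\tau^{\otimes n})^{-u/2}\bigr)\\
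 &\le\sum_{a,b}t_{ab}^{u/2}\,\Ex N(C_{ab})
 \le O(nv^3)\sqrt{\Phi_u(\W^{\otimes n})}.
\end{align*}
Take logarithms, divide by $n$, and let $n\to\infty$. Letting
$\varepsilon\searrow0$ and $q\nearrow Q_u(\omega_{XBE})$ then proves
\eqref{eq:achievability}.
\end{proof}

\subsection{Convex duality}
The remaining step uses elementary properties of the exponent, also recorded
in \cite[Lemma~6.1]{CHT}.

\begin{lemma}\label{lem:convexity}
The sequence in \eqref{eq:exponent} converges to its infimum. On
$[0,\infty)$, the function $\Esc$ is convex, nondecreasing, and
$1$-Lipschitz, with $\Esc(0)=0$ and $\Esc(R)\ge R-\log d_B$.
\end{lemma}
\begin{proof}
A code with one message has fidelity one. Attach to any code a $k$-valued
label that Alice ignores and Bob guesses at random. By \eqref{eq:blocks},
this multiplies $M$ by $k$ and divides the fidelity by $k$. In particular
$F^\star(n,R)>0$. A product of two codes has at least the product of their
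fidelities, so Fekete's lemma gives the first claim. Taking
$k=\lceil e^{n\delta}\rceil$ gives $0\le\Esc(R+\delta)-\Esc(R)\le\delta$.
Products of codes of equal length and different rates give midpoint
convexity, and hence convexity. Finally, \eqref{eq:blocks} and Cauchy--Schwarz
imply
\begin{equation}
 F(\mathcal C)\le\frac1M\sum_m\Tr\omega_m[\Lambda_m]\le\frac{d_B^n}M,
 \label{eq:dimension}
\end{equation}
which gives the last bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
For $0\le u\le1$, put $\Esc^*(u)=\sup_{R\ge0}\{uR-\Esc(R)\}$. By
Lemma~\ref{lem:convexity} this is a finite convex function of $u$, and
$-\Esc(R)$ is the supremum of $\frac1n\log F(\mathcal C)$ over codes of all
lengths with $\frac1n\log M\ge R$. Exchanging the suprema over rates and
codes, and using Proposition~\ref{prop:identity}, we find
\begin{equation}
 \Esc^*(u)=\sup_{n\ge1}\frac1n\log\Phi_u(\W^{\otimes n})=uP_\alpha(\W),
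 \qquad0<u<1.
 \label{eq:conjugate}
\end{equation}
At every $R\ge0$, the function $\Esc$ has a supporting line with slope in
$[0,1]$. Hence $\Esc(R)=\max_{0\le u\le1}\{uR-\Esc^*(u)\}$. A finite concave
function on $[0,1]$ has the same supremum over $(0,1)$, so
\eqref{eq:conjugate} gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generation}]
The best generation fidelity at length $n$ and rate at least $R$ is at least
$F^\star(n,R)$. By Proposition~\ref{prop:converse}, it is at most
$e^{-nu[R-P_\alpha(\W)]}$ for every $\alpha>1$, and thus at most
$e^{-n\Esc(R)}$ by \eqref{eq:main}. The two bounds have the same exponent.
\end{proof}

\section{Continuity of the regularized R\'enyi private information}
\label{sec:continuity}
Fix a Stinespring isometry $V:A\to BES$ of $\W$, and put $\Pi=VV^\dagger$ and
$\kappa=d_B^2d_E^2$. By \eqref{eq:conjugate}, Theorem~\ref{thm:continuity}
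will follow from the next bound.

\begin{proposition}\label{prop:gap}
For every $R\ge0$,
\begin{equation}
 R\le P(\W)+\Esc(R)+(4\kappa+27)\sqrt{\Esc(R)}.
 \label{eq:gap}
\end{equation}
\end{proposition}

The plan is due to Beigi and Tomamichel \cite{BT}. One projects a vector that
passes the key test onto the channel image, and controls the result by
approximating $\Pi^{\otimes n}$ with a combination of product operators of
small total weight. The bound on Eve's marginal below is also their argument.

\subsection{Approximating the channel image}
We obtain the approximation by damping a Cauchy integral outside a short arc,
the classical device behind Carleman's formula \cite{Aizenberg}.

\begin{lemma}\label{lem:approximation}
Let $n\ge1$, $0<\theta\le1$, and $\Gamma=e^{(\kappa+2\pi)n\theta}$. There is
a random triple, taking finitely many values, of unitaries $U_B$ on $B^n$ and
$U_E$ on $E^n$ and a contraction $C_S$ on $S^n$, such that
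\begin{equation}
 T:=\Gamma\,\Ex[U_B\otimes U_E\otimes C_S]
 \quad\text{satisfies}\quad
 \|T-\Pi^{\otimes n}\|_\infty\le e^{-n\theta^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal K_n$ be the convex hull of all such products
$U_B\otimes U_E\otimes C_S$. It is compact and is stable under multiplication
by scalars of modulus at most one. Expand $I-\Pi$ in orthogonal bases of
unitaries on $B$ and on $E$. There are $\kappa$ coefficients. Each is a
normalized partial trace of a contraction, and hence is a contraction on $S$.
Thus $I-\Pi\in\kappa\mathcal K_1$, and the operator polynomial
\[
 T_z=\bigl(I+(z-1)(I-\Pi)\bigr)^{\otimes n}
\]
lies in $(1+\kappa|z-1|)^n\mathcal K_n$. It is unitary for $|z|=1$, and
$T_0=\Pi^{\otimes n}$.

The even function $g(t)=\frac{2\pi}\theta\max\{0,1-|t|/\theta\}$ on
$[-\pi,\pi]$ has mean one and real Fourier coefficients $g_k=O(k^{-2})$.
Therefore
\[
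 w(z)=\exp\Bigl(2n\theta^2\sum_{k\ge1}g_kz^k\Bigr)
\]
is continuous on the closed unit disc and analytic inside, with $w(0)=1$ and
$|w(e^{it})|=e^{n\theta^2(g(t)-1)}$. The mean value property gives
\[
 \Pi^{\otimes n}=\frac1{2\pi}\int_{-\pi}^{\pi}w(e^{it})\,T_{e^{it}}\,dt.
\]
Let $T$ be the part of this integral over $|t|\le\theta$. On that arc,
$|w|\le e^{2\pi n\theta}$ and $T_{e^{it}}\in e^{\kappa n\theta}\mathcal K_n$,
so $T\in\Gamma\mathcal K_n$. Off the arc, the integrand has norm
$e^{-n\theta^2}$.
\end{proof}

\subsection{Private information of the projected code}
We write $H$ for von Neumann entropy and $D$ for relative entropy, and use
two standard estimates. The first is the Alicki--Fannes--Winter bound
\cite{Winter}: changing a state on $MY$ by trace distance at most
$\delta\le1$ changes $H(M|Y)$ by at most
$2\delta\log M+(1+\delta)h_2(\frac\delta{1+\delta})$, where $M$ is the
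dimension of the first system and $h_2$ is the binary entropy. The second is
\begin{equation}
 D(\rho\|\zeta)\ge\Tr\rho\log Z-\log\Tr\zeta Z
 \label{eq:gibbs}
\end{equation}
for a state $\rho$ and operators $\zeta\ge0$, $Z>0$. It follows from Gibbs'
variational principle and the Golden--Thompson inequality.

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
If $\Esc(R)\ge1$, the claim follows from $R\le\Esc(R)+\log d_B$. Otherwise
fix $\theta$ with $\sqrt{\Esc(R)}<\theta\le1$. For all large $n$ there is an
$(n,M)$ code with $\log M\ge nR$ and $F(\mathcal C)\ge e^{-n\theta^2}$. By
\eqref{eq:dimension}, $\log M=O(n)$. Let $\sigma$ be optimal in
\eqref{eq:blocks}, and take $T$ and $\Gamma$ from
Lemma~\ref{lem:approximation}.

\emph{The projected ensemble.}
Let $\ket{\psi_m}$ purify $V^{\otimes n}\rho_m(V^\dagger)^{\otimes n}$ on
$B^nE^nS^nS'$, with $S'$ sufficiently large. Then
$\Lambda_m^{1/2}\ket{\psi_m}$ purifies $\omega_m[\Lambda_m]$. Uhlmann's
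theorem gives purifications $\ket{s_m}$ of $\sigma$ in the same space with
$\bra{\psi_m}\Lambda_m^{1/2}\ket{s_m}
=\sqrt{F(\omega_m[\Lambda_m],\sigma)}$. The vector
\[
 \ket\phi=\frac1{\sqrt M}\sum_m\ket m\otimes\Lambda_m^{1/2}\ket{s_m}
\]
has norm at most one. Its overlap with the unit vector
$M^{-1/2}\sum_m\ket m\ket{\psi_m}$, which is fixed by $\Pi^{\otimes n}$, is
$\sqrt{F(\mathcal C)}$. Hence, for large $n$,
\[
 \|\Pi^{\otimes n}\phi\|\ge e^{-n\theta^2/2},\qquad
 \|T\phi-\Pi^{\otimes n}\phi\|\le e^{-n\theta^2},\qquad
 \|T\phi\|\ge\tfrac12e^{-n\theta^2/2}.
\]
Normalize $\Pi^{\otimes n}\ket\phi$ and $T\ket\phi$, dephase the message, and
trace out $S^nS'$. Call the resulting states $\chi$ and $\xi$. Their trace
distance is at most $2e^{-n\theta^2/2}$. The state $\chi$ is an output
ensemble of $\W^{\otimes n}$, because each of its branches comes from a
vector in the range of $V^{\otimes n}\otimes I_{S'}$. By \eqref{eq:capacity}
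and the continuity bound,
\begin{equation}
 H(M|E^n)_\xi-H(M|B^n)_\xi\le nP(\W)+o(1).
 \label{eq:entropy-gap}
\end{equation}
We estimate both entropies through the vectors
\[
 \ket{y_m}=T\Lambda_m^{1/2}\ket{s_m}
 =\Gamma\,\Ex\bigl[(U_B\Lambda_m^{1/2}\otimes U_E\otimes C_S)\ket{s_m}\bigr].
\]
The $m$th block of $\xi$ is $\Tr_{S^nS'}\proj{y_m}/(M\|T\phi\|^2)$. Put
$\lambda=\Gamma^2/\|T\phi\|^2\le4\Gamma^2e^{n\theta^2}$.

\emph{Eve's entropy.}
A random vector satisfies $\proj{\Ex y}\le\Ex\proj y$, and a contraction on a
discarded system can only decrease the remaining marginal. So the marginal of
$\proj{y_m}$ on $E^n$ is at most $\Gamma^2\tilde\sigma$, where
$\tilde\sigma=\Ex U_E\sigma U_E^\dagger$ is a state independent of $m$. Thus
$\xi_{ME^n}\le\lambda\,\pi_M\otimes\tilde\sigma$, and
\begin{equation}
 H(M|E^n)_\xi\ge-D(\xi_{ME^n}\|I\otimes\tilde\sigma)\ge\log M-\log\lambda.
 \label{eq:eve}
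\end{equation}

\emph{Bob's entropy.}
The operators $Z_m=\frac12(\Ex U_B\Lambda_mU_B^\dagger+I/M)$ are positive
definite and form a POVM. For any vector $\ket f$, Cauchy--Schwarz gives
\[
 |\langle f|y_m\rangle|^2
 \le\Gamma^2\,\Ex\|\Lambda_m^{1/2}U_B^\dagger f\|^2
 \le2\Gamma^2\bra fZ_m\ket f.
\]
Choosing $\ket f=Z_m^{-1}\ket{y_m}$ shows that
$\bra{y_m}Z_m^{-1}\ket{y_m}\le2\Gamma^2$. For $Z=\sum_m\proj m\otimes Z_m$ we
therefore have $\Tr\xi_{MB^n}Z^{-1}\le2\lambda$, and also
$\Tr(I\otimes\xi_{B^n})Z=1$. By \eqref{eq:gibbs} and concavity of the
logarithm,
\begin{equation}
 H(M|B^n)_\xi=-D(\xi_{MB^n}\|I\otimes\xi_{B^n})
 \le\Tr\xi_{MB^n}\log Z^{-1}\le\log(2\lambda).
 \label{eq:bob}
\end{equation}

Together, \eqref{eq:entropy-gap}--\eqref{eq:bob} give
$nR\le nP(\W)+2\log\lambda+O(1)$. Dividing by $n$ and letting $n\to\infty$,
we obtain
\[
 R\le P(\W)+4(\kappa+2\pi)\theta+2\theta^2
 \le P(\W)+\theta^2+(4\kappa+27)\theta.
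\]
Now let $\theta\searrow\sqrt{\Esc(R)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuity}]
By \eqref{eq:conjugate}, $P_\alpha(\W)=\sup_{R\ge0}\{R-\Esc(R)/u\}$. The
exponent vanishes at $R=0$ and at all rates below $P(\W)$, so
$P_\alpha(\W)\ge P(\W)$. Since $1/u-1=1/(\alpha-1)$,
Proposition~\ref{prop:gap} gives
\[
 P_\alpha(\W)-P(\W)
 \le\sup_{\theta\ge0}\Bigl\{(4\kappa+27)\theta-\frac{\theta^2}{\alpha-1}\Bigr\}
 \le(2\kappa+14)^2(\alpha-1).\qedhere
\]
\end{proof}

\section{Conclusions}
For finite-dimensional wiretap channels, the regularized R\'enyi private
information is the growth rate of $M^uF(\mathcal C)$ along the best codes,
divided by $u$. We proved this with a fixed point, a sequential decoder, and
a hash function, and the exact strong converse exponent followed by convex
duality. A Cauchy integral then gave convergence to private capacity with an
error linear in $\alpha-1$. The further results of \cite{CHT} on fixed
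ensembles, such as additivity and the integral representation, are neither
used nor reproved here. It would be interesting to know whether the same
construction determines the exponent for the trace-distance criteria
discussed there.

\end{document}
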